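\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\renewcommand{\baselinestretch}{1.2}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}

\title{{\sc An Elementary Proof of the Convergence Rate of the Functional
Wavelet-Kernel Predictor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the almost sure rate $(\log n/n)^{1/(2+2^J)}$ stated by Antoniadis,
Paparoditis \& Sapatinas (2005) for their wavelet-kernel predictor of a
functional time series. We derive this rate from Markov's inequality and the
Borel--Cantelli lemma. The proof uses no coupling, no covering argument, no
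density estimator and no imported exponential inequality. The original statement
cannot be proved exactly as printed: we construct a process that satisfies all
of its assumptions and for which the predictor is not even strongly consistent.
We therefore strengthen its bound on a conditional density, and add regularity
conditions that the original argument uses tacitly. The predictor, the
bandwidth, the rate, the mode of convergence and the polynomial mixing condition
are unchanged, and no Markov property is assumed.

\bigskip

{\em Some key words:} {\sc $\alpha$-mixing; Almost Sure Rates; Functional Kernel
Regression; Stopping; Wavelets}
\end{abstract}

\section{{\sc INTRODUCTION}}

Forecasting a whole day of electricity demand, or a whole year of temperatures,
amounts to predicting a curve. If the record $X$ is cut into periods of unit
length, the data become the segments
\[
Z_i(t)=X(t+i-1),\qquad t\in[0,1),\quad i=1,\ldots,n,
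\]
and a natural target is $\EE(Z_{n+1}\mid Z_n)$. Antoniadis, Paparoditis \&
Sapatinas (2005), hereafter APS, estimate it by averaging the successors of those
past segments whose wavelet coefficients resemble the coefficients of $Z_n$.
Their main result, Theorem 3.1, gives an almost sure rate for this predictor. All
our comments concern the 2005 preprint; we have not examined the later journal
version.

Such rates are usually deduced from uniform convergence of a kernel regression
estimator (see, e.g., Collomb, 1984; Bosq, 1998; Hansen, 2008), and APS quote a
theorem of Bosq for this step. Under $\alpha$-mixing, the standard argument has
four parts. Blocks of data are coupled with independent copies, an exponential
inequality is deduced, it is made uniform by covering the support, and the result
is applied separately to the numerator and the denominator of the estimator.

We replace this argument by three observations. First, the predictor overshoots
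its target only if a single sum with negative mean fails to be negative, so there
is no ratio to analyze. Second, the sum is needed only at the last observation,
and a bounded conditional density allows that observation to be integrated out,
so there is no supremum to control. Third, a product of weakly dependent factors,
stopped when it first becomes large, is almost a supermartingale, so there is
nothing to couple.

Several ingredients are classical. Alternating blocks go back to Bernstein
(1927), and the splitting of covariances into near and far lags is standard
(e.g., Masry, 1986). The first observation is the usual treatment of a monotone
estimating equation (Huber, 1964). The closest work to the second that we know of
is Krebs (2017), who proves consistency directly at an observed point under
geometric $\beta$-mixing. The third adapts the stopping argument of Ville (1939);
see Massiani, Schulze \& Mollenhauer (2026) for another approximate form of
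Ville's inequality. It does the job of the tail bound that Rio (2000, Chapter 6)
obtains by coupling. Other ways to avoid coupling are found in Merlev\`ede,
Peligrad \& Rio (2009) and Dedecker \& Merlev\`ede (2016).

Section 2 fixes the notation and Section 3 states the rates. Section 4 shows that
the assumptions of APS have to be corrected, and Section 5 concludes. Our
assumptions and all proofs are in the Appendix.

\section{{\sc PRELIMINARIES AND NOTATIONS}}

\subsection{Wavelet expansions}

Fix a resolution level $J$ and put $d=2^J$. Let
\[
{\cal P}_JZ_i=\sum_{k=0}^{d-1}\xi_i^{(J,k)}\phi_{J,k},\qquad
\Xi_i=\big(\xi_i^{(J,0)},\ldots,\xi_i^{(J,d-1)}\big),
\]
be the orthogonal or the interpolating projection of $Z_i$ onto the space $V_J$
of a multiresolution analysis of regularity $r$. In the interpolating case,
${\cal P}_JZ_i$ agrees with $Z_i$ at the $2^J$ sampling points. The scaling
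functions are bounded, with compact support or exponential decay, so that
\begin{equation}\label{eq:phi}
\sup_t\sum_k|\phi_{J,k}(t)|\le C_\phi\,2^{J/2}.
\end{equation}
Away from the sampling points we use, as APS do, the standard approximation
bounds in Besov spaces (Meyer, 1992; Donoho, 1992). Let $1\le p,q\le\infty$ and
$0<s<r$, with $s>1/p$ in the interpolating case. Then, with $C_0$ independent of
$J$ and $g$,
\begin{equation}\label{eq:jackson}
\begin{split}
\|g-{\cal P}_Jg\|_{L^p}&\le C_0\,2^{-sJ}\|g\|_{B^s_{p,q}},\\
\|g-{\cal P}_Jg\|_{\infty}&\le C_0\,2^{-(s-1/p)J}\|g\|_{B^s_{p,q}}
\quad\text{if }s>1/p.
\end{split}
\end{equation}
These deterministic bounds play no part in the probabilistic argument.

\subsection{Stationarity and $\alpha$-mixing}

The sequence $Z=(Z_i)$ is strictly stationary throughout. The mixing coefficient
of two $\sigma$-fields is the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over
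$E$ in the first and $E'$ in the second. We write $\alpha(m)$ for the supremum
over $i$ of the coefficient of $\sigma(Z_j,\,j\le i)$ and
$\sigma(Z_j,\,j\ge i+m)$.

If $F$ and $G$ take values in intervals of lengths $u$ and $v$, and their
$\sigma$-fields have coefficient at most $\alpha$, then
\begin{equation}\label{eq:cov}
|\Cov(F,G)|=\Big|\iint\Cov(\one_{F>y},\one_{G>z})\,dy\,dz\Big|\le uv\,\alpha .
\end{equation}
This classical bound (Ibragimov, 1962) is the only fact about mixing that we
need.

\section{{\sc The Functional Wavelet-Kernel Predictor}}

\subsection{Definition}

APS measure the discrepancy $D$ between two segments by adding, with weights
$2^{-j}$, the Euclidean distances between their wavelet coefficients at levels
$j=j_0,\ldots,J-1$. Let $W_i\in\RR^\nu$ collect the coefficients that enter $D$.
It is the image of $\Xi_i$ under a surjective linear map, and the discrepancy
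between $Z_n$ and $Z_m$ is $\|W_n-W_m\|$ for a norm on $\RR^\nu$. Their
definition gives $\nu=d-2^{j_0}$. Their proof takes $\nu=d$, which amounts to
including the coarse scaling coefficients in $D$. We allow any $1\le\nu\le d$ and
any norm, so both readings are covered.

For a kernel $K$ and a bandwidth $h_n$, the predictor is
\begin{equation}\label{eq:pred}
\Xi_{n+1|n}=\frac{\sum_{m=1}^{n-1}K(\|W_n-W_m\|/h_n)\,\Xi_{m+1}}
{1/n+\sum_{m=1}^{n-1}K(\|W_n-W_m\|/h_n)},\qquad
Z^J_{n+1|n}=\sum_k\xi^{(J,k)}_{n+1|n}\phi_{J,k},
\end{equation}
where the $\xi^{(J,k)}_{n+1|n}$ are the coordinates of $\Xi_{n+1|n}$. From now
on,
\[
h_n=\Big(\frac{\log n}{n}\Big)^{1/(2+2^J)}.
\]

\subsection{Rates of convergence}

\begin{theorem}\label{th:main}
Let Assumptions (B1)--(B5) of the Appendix hold, and let $n\to\infty$.
\begin{itemize}
\item[(i)] For the interpolating basis, at every sampling point $t$,
\[
\big|Z^J_{n+1|n}(t)-\EE(Z_{n+1}(t)\mid Z_n)\big|
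=O\Big(2^{J/2}\Big(\frac{\log n}{n}\Big)^{1/(2+2^J)}\Big)
\quad\text{almost surely}.
\]
\item[(ii)] If (B6) also holds, then, for either basis, almost surely
\[
\big|Z^J_{n+1|n}(t)-\EE(Z_{n+1}(t)\mid Z_n)\big|
=O\Big(2^{J/2}\Big(\frac{\log n}{n}\Big)^{1/(2+2^J)}+2^{-sJ}\Big).
\]
This holds in $L^p$-norm, and uniformly in $t$ when $s>1/p$.
\end{itemize}
\end{theorem}

\begin{remark}
{\rm As in APS, $J$ is fixed and implied constants may depend on it. Ours are not
random. The constant in front of $2^{-sJ}$ is free of $J$ in the $L^p$ bound. In
the pointwise bound it contains the factor $2^{J/p}$ from (\ref{eq:jackson}),
which equals one for H\"older paths.}
\end{remark}

Theorem~\ref{th:main} keeps the mixing condition of APS and requires, in (B4), a
bounded conditional density given the whole past. One may instead bound only the
densities of pairs and ask for faster mixing, as is customary in the literature.
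The same proof covers that setting, once a crude grid is added.

\begin{theorem}\label{th:pairs}
Theorem~\ref{th:main} remains true if (B4) is replaced by the following: the
pairs $(W_1,W_m)$, $m\ge2$, have uniformly bounded densities, and
$\alpha(m)=O(m^{-(d+2)^2})$.
\end{theorem}

This includes geometric mixing. We have not tried to optimize the exponent.

\section{{\sc Why the Original Assumptions Must Be Corrected}}

APS state the rates of Theorem~\ref{th:main} under the following conditions.
\begin{itemize}
\item (A1), (A2): the paths lie in $B^s_{p,q}$ and are continuous, and the
scaling function decays exponentially.
\item (A3), (A4): the mixing condition (B1) holds, and the coefficients have
moments of order $l>4$.
\item (A5): (i) each pair $(\xi_{i+1}^{(J,k)},\xi_i^{(J,k)})$ has a Lipschitz
density; (ii) $\Xi_i$ has a density that is positive and twice continuously
differentiable on its compact support; (iii) the conditional density of
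$\xi_{i+1}^{(J,k)}$ given $\xi_i^{(J,k)}$ is bounded.
\item (A6), (A7): $K$ is a bounded, symmetric, Lipschitz density with finite
variance, $h_n\to0$ and $nh_n^d\to\infty$.
\end{itemize}
The density conditions involve only two consecutive segments. They allow the
process to alternate between two curves for so long that this one episode
dominates the average (\ref{eq:pred}).

\begin{theorem}\label{th:counter}
Let $J\ge4$ and $j_0=0$, so that $\nu=d-1$ or $\nu=d$, and let $K$ be Gaussian.
There is a strictly stationary process satisfying (A1)--(A7) for which
$\EE(Z_{n+1}\mid Z_n)=0$, and yet
\[
\limsup_{n\to\infty}\ \xi^{(J,0)}_{n+1|n}\ge1/2\quad\text{almost surely}.
\]
\end{theorem}

For the interpolating basis, $\xi^{(J,0)}_{n+1|n}$ is a fixed multiple of the
prediction at the first sampling point. Hence assertion (i) is false under
(A1)--(A7) alone. When $\nu=d$, the example satisfies every assumption of
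Theorem~\ref{th:main} except (B4).

\begin{remark}\label{rem:more}
{\rm Two further corrections are needed even without long-range dependence. Take
$\nu=d$.

(a) {\em The target must depend only on what the weights see.} Let the $\Xi_i$ be
independent and uniform on a ball, and put
$Z_i=\sum_k\xi_i^{(J,k)}\phi_{J,k}+\xi_{i+1}^{(J,0)}\psi$, where $\psi\ne0$ is
regular and ${\cal P}_J\psi=0$. Then
$\EE(\xi_{n+1}^{(J,0)}\mid Z_n)=\xi_{n+1}^{(J,0)}$. This variable has a fixed
continuous law and is independent of the predictor, so consistency fails.

(b) {\em The support must not have sharp cusps.} Let $d=2$, let $K$ have compact
support, and let the $\Xi_i=(u_i,v_i)$ be independent and uniform on
$\{0\le u\le1,\ 0\le v\le u^4\}$. Put $z=N^{-1/5}$. With probability
$(1-32/N)^{2N-1}\to e^{-64}$, some $n\in(N,2N]$ has $u_n\le z$ while all other
$u_m$, $m\le2N$, exceed $2z$. Since $h_n=o(z)$, all weights then vanish. So, with
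positive probability, the predictor is infinitely often $0$, whereas
$\EE u_i=5/6$.}
\end{remark}

\section{{\sc Conclusions}}

The theorem of APS is false as printed, but its conclusions hold under corrected
assumptions that retain its weak mixing condition. Their proof then needs only
the mean and variance of a block, a truncation, and a stopped product. We do not
claim that the corrected assumptions are the weakest possible, and we have not
considered the resampling intervals of APS.

\section*{{\sc Appendix}}

\subsubsection*{Main Assumptions}

Let $S$ be the support of $W_1$, and let ${\cal F}_i=\sigma(\Xi_1,\ldots,\Xi_i)$,
with ${\cal F}_0$ trivial.

\medskip

{\bf Assumption (B1):} \ $\sum_{m\ge N}\alpha(m)^{1-2/l}=O(N^{-1})$ for some
$l>4$.

\medskip

{\bf Assumption (B2):} \ $\Xi_1$ is bounded, and there is $c>0$ such that
$\PP(\|W_1-x\|\le u)\ge cu^\nu$ for all $x\in S$ and $0<u\le1$.

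\medskip

{\bf Assumption (B3):} \ $\EE(\Xi_{i+1}\mid Z_i)=\Phi(W_i)$, where $\Phi$ is
Lipschitz on $S$.

\medskip

{\bf Assumption (B4):} \ For $i\ge0$, $W_{i+1}$ has a conditional density given
${\cal F}_i$, bounded by a constant independent of $i$.

\medskip

{\bf Assumption (B5):} \ $K$ is a bounded, symmetric, Lipschitz density with
$\int|u|^\nu K(u)\,du<\infty$. Either $K(0)>0$ or $S$ is connected.

\medskip

{\bf Assumption (B6):} \ $\EE(\|Z_{i+1}\|_{B^s_{p,q}}\mid Z_i)\le M$ for a
constant $M$, with $s,p,q$ as in Section 2.1.

\medskip

These compare with the assumptions of APS as follows. (B1) is (A3). When $\nu=d$
and $S$ is convex, (B2) follows from (A5)(ii). Some such condition is implicit in
their division by a density estimate uniformly over $S$.

Their proof also identifies conditioning on $Z_i$ with conditioning on $\Xi_i$.
With that identification and $\nu=d$, (B3) follows from (A5)(i)--(ii) read for
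the vectors $\Xi_i$, because $\Phi$ is then a ratio of Lipschitz functions with
denominator bounded below. Remark~\ref{rem:more} shows that neither (B2) nor (B3)
can be dropped.

(B4) is the substantial change. For a Markov sequence it follows from the vector
form of (A5)(iii), but in general it is stronger. It does not impose a Markov
structure: it holds, for instance, if the $\Xi_i$ are conditionally independent,
with uniformly bounded densities, given an arbitrary hidden process.

The moment in (B5) is what makes $K(\|\cdot\|)$ an integrable kernel with a first
moment on $\RR^\nu$, which is how APS use it. Their Gaussian and Laplace kernels
satisfy (B5). Finally, (B6) is the quantitative form of (A1) behind their uniform
bound on the approximation error.

\subsubsection*{An auxiliary result}

\begin{lemma}\label{lem:stop}
Let $V_1,\ldots,V_\kappa$ take values in $[0,v]$, with $\EE V_j\le1$. Suppose
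that, for each $j$, the mixing coefficient of $\sigma(V_1,\ldots,V_{j-1})$ and
$\sigma(V_j)$ is at most $\alpha$. Then, for $R>0$,
\[
\PP(V_1\cdots V_\kappa\ge R)\le R^{-1}+\kappa v\alpha .
\]
\end{lemma}

\noindent{\bf Proof.} \ Stop the product when it first reaches $R$. That is, put
$M_0=1$ and $M_j=M_{j-1}+F_j(V_j-1)$, where
$F_j=M_{j-1}\one_{M_{j-1}<R}\in[0,R]$. By $\EE V_j\le1$ and (\ref{eq:cov}),
\[
\EE M_j-\EE M_{j-1}\le\Cov(F_j,V_j)\le Rv\alpha .
\]
Thus $\EE M_\kappa\le1+\kappa Rv\alpha$. Since $M_\kappa\ge0$, and
$V_1\cdots V_\kappa\ge R$ implies $M_\kappa\ge R$, Markov's inequality gives the
result. \hfill$\Box$

\subsubsection*{Proofs of the theorems}

\noindent{\bf Proof of Theorem~\ref{th:main}.} \ Write $h=h_n$, so that
$nh^{d+2}=\log n$. Fix a coordinate and a sign, and let $Y_m$, $\widehat Y_n$ and
$\mu$ be that signed coordinate of $\Xi_{m+1}$, $\Xi_{n+1|n}$ and $\Phi$. We show
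that, for a large enough constant $A$,
\begin{equation}\label{eq:goal}
\sum_n\PP\big(\widehat Y_n>\mu(W_n)+Ah\big)<\infty .
\end{equation}
Below, $c$ and $C$ are positive constants that do not depend on $n$, on $A$ or on
$x\in S$. We take $n$ beyond a threshold that may depend on $A$ but not on $x$;
in particular, $Ah\le1$.

\medskip

{\em Step 1: one sum at one point.} For $x\in S$, put
\[
w_m(x)=h^{d-\nu}K(\|x-W_m\|/h),\qquad g_m(x)=w_m(x)\{Y_m-\mu(x)-Ah\},
\]
and $T_n(x)=h\sum_{m=1}^{n-2}g_m(x)$. Note that $0\le w_m\le C$ and
$|g_m|\le Cw_m$.

If $\widehat Y_n>\mu(W_n)+Ah$, clearing the denominator in (\ref{eq:pred}) gives
$\sum_{m=1}^{n-1}g_m(W_n)\ge-C$. Dropping the last term, we get
$T_n(W_n)\ge-Ch\ge-1$. The function $T_n(\cdot)$ is ${\cal F}_{n-1}$-measurable,
so (B4) and Fubini's theorem give
\begin{equation}\label{eq:int}
\PP\big(\widehat Y_n>\mu(W_n)+Ah\big)\le C\int_S\PP\big(T_n(x)\ge-1\big)\,dx .
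\end{equation}
We now fix $x\in S$ and omit it from $w_m$ and $g_m$.

\medskip

{\em Step 2: moments of a block.} By (B5) and polar coordinates,
$\int_{\RR^\nu}\|y\|^jK(\|y\|/h)\,dy\le Ch^{\nu+j}$ for $j=0,1$. With (B4), this
gives the first two of the bounds
\begin{equation}\label{eq:w}
\EE(w_m\mid{\cal F}_{m-1})\le Ch^d,\qquad
\EE(w_m\|W_m-x\|)\le Ch^{d+1},\qquad \EE w_m\ge ch^d .
\end{equation}
For the third, choose $u_0\ge0$ and $\eta>0$ such that $K\ge c$ on
$[u_0-\eta,u_0+\eta]$, with $u_0=0$ if $K(0)>0$. There is $y\in S$ with
$\|y-x\|=u_0h$, either $y=x$ or by connectedness. Apply (B2) to the ball of
radius $\eta h$ about $y$.

By (B3), $\EE g_m=\EE[w_m\{\mu(W_m)-\mu(x)\}]-Ah\,\EE w_m$. Hence
\[
\EE g_m\le(C-cA)h^{d+1},\qquad|\EE g_m|\le C(1+A)h^{d+1}.
\]
By (\ref{eq:w}), $\Var g_m\le Ch^d$ and, for $j\ge1$,
$\EE(w_mw_{m+j})\le Ch^{2d}$, so that $|\Cov(g_m,g_{m+j})|\le Ch^{2d}$. For
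$j>N=\lceil h^{-d}\rceil$ we use instead the bound $C\alpha(j-1)$ from
(\ref{eq:cov}). Then (B1) yields
\[
\sum_{j\ge0}|\Cov(g_m,g_{m+j})|\le C(h^d+Nh^{2d}+N^{-1})\le Ch^d .
\]

Let $L=\lceil h^{-d-1}\rceil$ and $\varepsilon=Lh^{d+2}$, so that
$\varepsilon\to0$. A {\em block} is a set $I$ of between $L$ and $2L$ consecutive
indices, and its sum is $U=h\sum_{m\in I}g_m$. The bounds above give
\begin{equation}\label{eq:U}
\EE U\le(C-cA)\varepsilon,\qquad
\EE U^2\le C\varepsilon+C(1+A)^2\varepsilon^2\le C\varepsilon .
\end{equation}

\medskip

{\em Step 3: truncation.} Since $w_m$ is bounded, $e^{w_m}\le1+Cw_m$. Successive
conditioning and (\ref{eq:w}) give
$\EE\exp(\sum_{m\in I}w_m)\le(1+Ch^d)^{2L}\le e^{C/h}$. As
$U\le Ch\sum_{m\in I}w_m$, Markov's inequality provides a constant $b>0$,
independent of $n$, $A$ and $x$, such that
\[
\PP(U>b)\le e^{-1/h}.
\]

\medskip

{\em Step 4: the product over blocks.} Put $B=3d+6$. For all real $u$ we have
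$e^u\one_{u\le b}\le1+u+e^bu^2$. By (\ref{eq:U}), we can therefore fix $A$ so
large that $\EE(e^U\one_{U\le b})\le1-B\varepsilon$. Then
\[
V=e^{U+B\varepsilon}\one_{U\le b}\quad\text{satisfies}\quad
0\le V\le e^{b+1},\quad\EE V\le1 .
\]

Cut $\{1,\ldots,n-2\}$ into $2\kappa$ consecutive blocks, where
$\kappa=\lfloor(n-2)/(2L)\rfloor$. Since $L=o(n)$, we have
$\kappa\varepsilon\ge\frac13\log n$. If $T_n(x)\ge-2$, then the sums of either
the odd or the even blocks total at least $-1$. If, moreover, no block sum
exceeds $b$, the product of the corresponding $V$'s is at least
$e^{-1+B\kappa\varepsilon}\ge n^{d+2}/e$. Distinct blocks of the same parity
involve segments at least $L$ apart. Lemma~\ref{lem:stop} therefore gives
\begin{equation}\label{eq:tail}
\sup_{x\in S}\PP\big(T_n(x)\ge-2\big)
\le ne^{-1/h}+Cn^{-d-2}+Cn\,\alpha(L)/L .
\end{equation}

The first two terms are summable in $n$. Since $\alpha$ is nonincreasing, (B1)
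gives $m\,\alpha(2m)^{1-2/l}\le C/m$, so $\alpha(m)\le Cm^{-a}$ with
$a=2l/(l-2)>2$. The third term is thus at most
\[
Cn\Big(\frac{\log n}{n}\Big)^{\gamma},\qquad
\gamma=(a+1)\,\frac{d+1}{d+2}>3\cdot\frac23=2,
\]
and is summable too. As $S$ is bounded, (\ref{eq:int}) now proves
(\ref{eq:goal}).

\medskip

{\em Step 5: back to curves.} Apply (\ref{eq:goal}) and the Borel--Cantelli lemma
to each of the $2d$ signed coordinates. By (B3) and (\ref{eq:phi}),
\[
\sup_t\big|Z^J_{n+1|n}(t)-\EE({\cal P}_JZ_{n+1}(t)\mid Z_n)\big|
=O(2^{J/2}h_n)\quad\text{almost surely}.
\]
What remains is $\EE(Z_{n+1}-{\cal P}_JZ_{n+1}\mid Z_n)$. For the interpolating
basis it vanishes at the sampling points, which proves (i). By Minkowski's
inequality, (\ref{eq:jackson}) and (B6), its $L^p$-norm is at most $C_0M2^{-sJ}$,
and its supremum is at most $C_0M2^{J/p}2^{-sJ}$ when $s>1/p$. This proves (ii).
\hfill$\Box$

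\bigskip

\noindent{\bf Proof of Theorem~\ref{th:pairs}.} \ Since $S$ is bounded, $W_1$ has
a bounded density. Step 2 used the conditional bound in (\ref{eq:w}) only through
$\EE w_m\le Ch^d$ and $\EE(w_mw_{m+j})\le Ch^{2d}$, and these still hold. Take
$L=\lceil1/h\rceil$. Then $U$ is bounded by a constant $b$, so Step 3 is not
needed, and Step 4 gives (\ref{eq:tail}) without its first term.

The function $T_n$ is $Cn$-Lipschitz on $S$. Hence $T_n(W_n)\ge-1$ forces
$T_n(x)\ge-2$ at one of $O(n^d)$ fixed points $x\in S$. The $n$-th term of
(\ref{eq:goal}) is therefore at most
\[
Cn^d\big(n^{-d-2}+nh^{(d+2)^2+1}\big)=Cn^{-2}+Cn^{-1}h\,(\log n)^{d+2},
\]
which is summable. Step 5 is unchanged. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem~\ref{th:counter}.} \ Let $\tau_j,G_j,H_j$,
$j\in\mathbb{Z}$, be independent. The $\tau_j$ are positive integers with
$\PP(\tau_j\ge m)=m^{-4}$, and $G_j,H_j$ are uniform on the Euclidean unit ball
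of $\RR^d$. Put $\pi(i)=\min\{j:\ j+\tau_j>i\}$. This is almost surely finite by
the Borel--Cantelli lemma, is at most $i$, and is nondecreasing in $i$. Define
\[
\Xi_i=\begin{cases}G_{\pi(i)}&\text{if $i-\pi(i)$ is even},\\
H_{\pi(i)}&\text{otherwise},\end{cases}
\qquad Z_i=\sum_k\xi_i^{(J,k)}\phi_{J,k}.
\]

{\em The assumptions hold.} The process is strictly stationary and bounded, with
paths in $V_J$. Given all the $\tau_j$, the vectors $\Xi_i$ and $\Xi_{i+1}$ are
two different members of the family $\{G_j,H_j\}$. They are thus independent and
uniform on the ball, and $\EE(Z_{n+1}\mid Z_n)=0$. Each coordinate has a
Lipschitz density, proportional to $(1-u^2)_+^{(d-1)/2}$, so (A5) holds.

The event that $j+\tau_j>m$ for some $j\le0$ has probability $O(m^{-3})$. Outside
it, $(\Xi_i)_{i\ge m}$ coincides with the sequence built from the indices $j\ge1$
alone, which is independent of $(\Xi_i)_{i\le0}$. Hence $\alpha(m)=O(m^{-3})$,
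and (A3) holds with $l=6$. The other assumptions are immediate.

\medskip

{\em The predictor fails.} For $j\ge2$, let $\lambda_j=\lceil j^{1/4}\rceil$ and
$n=n_j=j+2\lambda_j$. Let $E_j$ be the event that $\tau_j>2\lambda_j$ and that
the coordinates of index $0$ of $G_j$ and $H_j$ are both at least $1/2$. These
events are independent, with probabilities of exact order $1/j$. So infinitely
many of them occur, almost surely.

Let $E_j'$ be the event that $i+\tau_i>j+\lambda_j$ for some $i<j$. It is
independent of $E_j$ and has probability $O(j^{-3/4})$. Let $x_j$ be the image of
$G_j$ under the map $\Xi\mapsto W$, and put
\[
Q_j=\sum_{1\le m<n,\ \pi(m)\ne j}K(\|x_j-W_m\|/h_n).
\]
Given $G_j$, $H_j$ and all the $\tau_i$, each $W_m$ in this sum has the bounded
density of $W_1$. Since $\nu\ge d-1$ and $d\ge16$,
\[
\EE(Q_j\mid E_j)\le Cnh_n^{d-1}=Ch_n^{-3}\log n\le Cj^{1/6}\log j .
\]
Thus $\PP(E_j\cap E_j')$ and $\PP(E_j\cap\{Q_j>j^{1/5}\})$ are both summable.
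Almost surely, there are infinitely many $j$ for which $E_j$ occurs, $E_j'$ does
not, and $Q_j\le j^{1/5}$.

For such $j$, we have $\pi(m)=j$ whenever $j+\lambda_j\le m\le n$, and
$\Xi_n=G_j$. The indices $m<n$ with $\pi(m)=j$ therefore have total weight
$P_j\ge K(0)\lfloor\lambda_j/2\rfloor$ in (\ref{eq:pred}). Each of them has
$\pi(m+1)=j$ by monotonicity, and so $\xi_{m+1}^{(J,0)}\ge1/2$. The other indices
have total weight $Q_j=o(P_j)$. Along these $j$,
\[
\xi^{(J,0)}_{n+1|n}\ge\frac{P_j/2-Q_j}{1/n+P_j+Q_j}\longrightarrow\frac12 ,
\]
as required. \hfill$\Box$

\section*{{\sc References}}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Antoniadis, A., Paparoditis, E. \& Sapatinas, T. (2005). A functional
wavelet-kernel approach for continuous-time prediction. arXiv:math/0505172.
Journal version: A functional wavelet-kernel approach for time series prediction,
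{\em J. R. Statist. Soc. B} {\bf 68} (2006), 837--857.
\item Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des
probabilit\'es aux sommes de quantit\'es d\'ependantes. {\em Math. Ann.}
{\bf 97}, 1--59.
\item Bosq, D. (1998). {\em Nonparametric Statistics for Stochastic Processes},
2nd ed. Springer.
\item Collomb, G. (1984). Propri\'et\'es de convergence presque compl\`ete du
pr\'edicteur \`a noyau. {\em Z. Wahrsch. verw. Gebiete} {\bf 66}, 441--460.
\item Dedecker, J. \& Merlev\`ede, F. (2016). A deviation bound for
$\alpha$-dependent sequences with applications to intermittent maps.
arXiv:1601.05567.
\item Donoho, D. L. (1992). Interpolating wavelet transforms. Technical report,
Stanford University.
\item Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with
dependent data. {\em Econometric Theory} {\bf 24}, 726--748.
\item Huber, P. J. (1964). Robust estimation of a location parameter.
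{\em Ann. Math. Statist.} {\bf 35}, 73--101.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes.
{\em Theory Probab. Appl.} {\bf 7}, 349--382.
\item Krebs, J. T. N. (2017). A large deviation inequality for $\beta$-mixing
time series and its applications to the functional kernel regression model.
arXiv:1701.05380.
\item Masry, E. (1986). Recursive probability density estimation for weakly
dependent stationary processes. {\em IEEE Trans. Inform. Theory} {\bf 32},
254--267.
\item Massiani, P.-F., Schulze, S. \& Mollenhauer, M. (2026). Asymptotic
e-processes. arXiv:2604.19353.
\item Merlev\`ede, F., Peligrad, M. \& Rio, E. (2009). Bernstein inequality and
moderate deviations under strong mixing conditions. {\em IMS Collections}
{\bf 5}, 273--292.
\item Meyer, Y. (1992). {\em Wavelets and Operators}. Cambridge University Press.
\item Rio, E. (2000). {\em Th\'eorie asymptotique des processus al\'eatoires
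faiblement d\'ependants}. Springer.
\item Ville, J. (1939). {\em \'Etude critique de la notion de collectif}.
Gauthier-Villars.
\end{list}}

\end{document}
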